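# The exact universal estimation error of convex functions in dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the universal estimation error of convex Lipschitz functions in the critical dimension four, including the constant. If the inputs lie in a convex body $\Omega$ and the gradients in a convex body $K$, it is asymptotic to
$$\frac{(|\Omega||K|)^{1/4}}{\pi}\sqrt{\frac{\log n}{6n}}.$$
For 1-Lipschitz functions on the unit ball this is $\sqrt{\log n/(12n)}$. The uniform input distribution is asymptotically the worst, even among distributions that depend on $n$. We also find the constant for every fixed distribution, with no regularity assumption.

## 1 Background

Empirical risk minimization is usually justified by comparing empirical averages with expectations over a whole class $\mathcal F$. Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$. E and Wang [7] call
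$$e_n(\mu)=\mathbb E\sup_{f\in\mathcal F}\big|\mathbb E_{\mu_n}f-\mathbb E_\mu f\big|,\qquad e_n^*=\sup_\mu e_n(\mu)$$
the *$\mu$-estimation error* and the *universal estimation error*. Their last example is the class of bounded convex Lipschitz functions in dimension $d>4$. Their lower bound uses a distribution built separately for each $n$ on a shattered set.

Which distribution is really the worst for convex functions, and exactly how large is its error? We answer this for $d=4$, where the entropy exponent $d/2$ of the class [5] takes the critical value 2.

Let $\Omega,K\subset\mathbb R^4$ be convex bodies with $0\in\operatorname{int}K$, and let $B>0$. The hypothesis space $\mathcal H$ consists of the convex functions on $\mathbb R^4$ with all subgradients in $K$ and $|h|\le B$ on $\Omega$. The data $(X_i,Y_i)$ take values in $\Omega\times\{-1,1\}$, and
$$\mathcal F=\{(x,y)\mapsto yh(x):h\in\mathcal H\}.$$
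If $Y\equiv1$, then $e_n(\mu)$ is the error of $\mathcal H$ itself. If $Y$ is an independent fair sign, it is the expected Rademacher average of $\mathcal H$.

Let $\rho$ be the density of the absolutely continuous part of the law of $X$, and put
$$\kappa=\frac1{\pi\sqrt6}.$$
When $B$ is large enough, our answer is
$$\sqrt{\frac n{\log n}}\,e_n(\mu)\to\kappa|K|^{1/4}\Big(\int\rho^{2/3}\Big)^{3/4},\qquad \sqrt{\frac n{\log n}}\,e_n^*\to\kappa\,(|\Omega||K|)^{1/4}.\tag{1.1}$$
Theorem 5.1 covers every $B$.

In dimension four, the methods of [7, 14] leave a gap between $n^{-1/2}$ and $n^{-1/2}\log n$. The same upper bound occurs in convex regression [11] and optimal transport [6]. The closest result is due to X. Wang [19]. For densities bounded above and below, he proved that the worst-case risk of convex least squares has order $\sqrt{\log n/n}$. He bounded the Gaussian average of the Lipschitz class by this order when the density is bounded above. Formula (1.1) removes the assumption on the distribution, proves that the limits exist, and evaluates them.

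## 2 Preliminaries

We write $|E|$ for volume, $|H|$ for the Frobenius norm of a matrix, and $\mathbb B_t$ for the closed ball of radius $t$. Put $Q_0=[0,1)^4$ and $q(x)=|x|^2/2$. A cube $Q$ has side $r_Q$ and concentric dilates $jQ$. Fix a smooth even probability density $\psi$ supported in $\mathbb B_{1/2}$, and let $\psi_r=r^{-4}\psi(\cdot/r)$.

Logarithms are natural unless indicated. The function
$$\alpha(N)=\sqrt{N\log(e+N)}$$
is increasing and concave, and $\alpha(tN)/\alpha(N)\to\sqrt t$ uniformly for bounded $t$.

### 2.1 Poisson samples

An *intensity* is a finite measure $m$ on $\mathbb R^4\times\{-1,1\}$. We write $|m|$ for its mass and $m(E)$ for $m(E\times\{-1,1\})$. For a Poisson process $\Pi$ with intensity $m$, define
$$\xi(f)=\int yf(x)\,d(\Pi-m),\qquad S(m,\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\xi(f).$$
The quantity $S$ is subadditive in $m$, and it is increasing in $m$ by Jensen's inequality. Adding a fixed function to all members of $\mathcal G$ does not change it. We have
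$$\mathbb E\xi(f)^2=\int f^2dm,\qquad \mathbb E\xi(f)^4=3\Big(\int f^2dm\Big)^2+\int f^4dm.\tag{2.1}$$

**Lemma 2.1.**

(a) *Let $Z=\sup_i(\xi(f_i)+c_i)$, where $|f_i|\le b$ and the $c_i$ are bounded constants. Then $\|Z-\mathbb EZ\|_{L^4}\le Cb\sqrt{1+|m|}$.*

(b) *If $m$ is an intensity on $Q_0$, then $\mathbb E\sup\{\xi(w):\|w\|_{C^3(Q_0)}\le1\}\le C\sqrt{|m|}$.*

*Proof.* The Poisson Poincaré inequality [13] states that $\operatorname{Var}Z\le\mathbb E\int(D_zZ)^2dm(z)$, where $D_zZ$ is the change caused by adding the point $z$. For $W=Z-\mathbb EZ$ we have $|D_zW|\le b$ and $|D_z(W^2)|\le2b|W|+b^2$. Apply the inequality to $W$ and then to $W^2$ to get (a).

Point evaluations are uniformly bounded on the Hilbert space $H^3(Q_0)$. By (2.1), the dual norm of $\xi$ has second moment at most $C|m|$, which gives (b). □

In particular, for a fixed number of suprema as in (a),
$$\mathbb E\max_jZ_j=\max_j\mathbb EZ_j+O\big(\sqrt{1+|m|}\big).\tag{2.2}$$

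### 2.2 Convex functions

We use the following standard facts [8, 9]. The Hessian $D^2f$ of a convex function is a measure. Its absolutely continuous part has density $\nabla^2f$, and $f$ has a second-order Taylor expansion with this Hessian almost everywhere. The Monge–Ampère measure $\mathrm{MA}_f(E)=|\partial f(E)|$ dominates $\det\nabla^2f\,dx$.

Convex functions are given the topology of locally uniform convergence. Uniformly bounded families are locally equi-Lipschitz and relatively compact. The measures $\Delta f$ and $\mathrm{MA}_f$ depend weakly continuously on $f$. Also, $\sup_{3Q_0}|f|\le C\int_{7Q_0}|f|$.

For a finite measure $\nu$ whose absolutely continuous part has density $\rho$, define
$$\mathcal A(\nu,f)=\int\sqrt\rho\,(\det\nabla^2f)^{1/4}dx.$$
Our local model is the uniformly bounded class
$$\mathcal D=\{\phi\in C_c(\operatorname{int}Q_0):q+\phi\text{ is convex on }\mathbb R^4\}.$$

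**Lemma 2.2.** *Let $f_0$ be convex on an open convex set $O$, let $\nu$ have compact support in $O$, and let $\epsilon>0$. There are finitely many disjoint closed parallelepipeds $P_i\subset O$, invertible affine maps $T_i$ with $T_iP_i\subset Q_0$, numbers $d_i>0$, polynomials $w_i$, and a neighborhood $\mathcal N$ of $f_0$ such that:*

(a) *every $f\in\mathcal N$ equals $w_i+d_i\,\phi_i\circ T_i$ on $P_i$, for some $\phi_i\in\mathcal D$;*

(b) *$\int_{(\bigcup P_i)^c}\rho<\epsilon$ and $\sum_id_i\,\nu(P_i)^{1/2}\le\mathcal A(\nu,f_0)+\epsilon$.*

*Proof.* Fix a small $\gamma>0$. Take a cutoff $\chi\in C_c^\infty(\operatorname{int}Q_0)$, with values in $[0,1]$, that equals 1 on $Q_\gamma=[\gamma,1-\gamma]^4$. Suppose that $D^2\varphi\succeq-I$ and $|\varphi|\le\delta$ on $Q_0$. For small $\delta$, semiconvexity gives $|\nabla\varphi|\le C\sqrt\delta$ on $\operatorname{supp}\chi$. Hence $D^2(\chi\varphi)\succeq-(1+C_\gamma\sqrt\delta)I$. Fix $\delta$ so small that this implies $(1-\gamma)\chi\varphi\in\mathcal D$.

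At a point $x$ where $f_0$ has a quadratic Taylor polynomial $w$, put $A=\nabla^2f_0(x)+\gamma I$. Let $T$ have linear part $\tau^{-1}A^{1/2}$ and send $x$ to the center of $Q_0$. For small $\tau$, and then for $f$ near $f_0$, the function $\varphi=\tau^{-2}(f-w)\circ T^{-1}$ satisfies the preceding assumptions. Thus (a) holds on $P=T^{-1}Q_\gamma$ with $d=\tau^2/(1-\gamma)$.

We have $|P|=(1-2\gamma)^4\tau^4(\det A)^{-1/2}$. By Lebesgue differentiation, for almost every $x$ with $\rho(x)>0$ and all small $\tau$,
$$d\,\nu(P)^{1/2}\le(1+C\gamma)\int_P\sqrt\rho\,\det(\nabla^2f_0+\gamma I)^{1/4}.$$
The integrand is integrable by Cauchy–Schwarz. Outside a set of $\rho$-mass less than $\epsilon/2$, the matrices $A$ are bounded, so the sets $P$ have bounded eccentricity. Vitali's theorem gives a finite disjoint family that misses $\rho$-mass less than $\epsilon$. Summing over it proves (b), if $\gamma$ was chosen small enough. □

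### 2.3 Truncation of the Hessian

In the rest of this section, functions and measures are $\mathbb Z^4$-periodic. Integrals without a domain, and masses of periodic sets, refer to one period.

Fix $r=2^{-k}$ with $k\ge1$. A *cell* is a half-open dyadic cube of side $r$. A *block* is a cube of side at most 1 that is a union of cells. For a positive measure $\sigma$, let $U(\sigma,\lambda)$ be the union of the blocks $R$ with $\sigma(R)>\lambda|R|$. Selecting disjoint such blocks whose triples cover $U=U(\sigma,\lambda)$ gives
$$\lambda|U|\le81\,\sigma(U).\tag{2.3}$$

**Lemma 2.3.** *Let $\phi$ be continuous with $|D^2\phi|\le\sigma+\lambda\,dx$, and suppose that $U=U(\sigma,\lambda)\ne\mathbb R^4$. There are a partition $\mathcal W$ of $Q_0$ into dyadic cubes of side at least $r$, and a smooth periodic $\tilde\phi$, with these properties.*

(a) *Each $Q\in\mathcal W$ is either contained in $U$ or is a cell disjoint from $U$. In both cases $\sigma(Q)\le C\lambda|Q|$.*

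(b) *For each $Q\in\mathcal W$ there is an affine $\ell_Q$ with*
$$\int_{7Q}|\phi-\ell_Q|\le C\lambda r_Q^2|Q|,\qquad \sup_Q|D^j(\tilde\phi-\ell_Q)|\le C\lambda r_Q^{2-j}\quad(0\le j\le3).$$

(c) *$\tilde\phi=\phi*\psi_r$ near $U^c$, and $\|\tilde\phi\|_\infty\le\|\phi\|_\infty$.*

*Proof.* We use Whitney's construction [16]. Starting with $Q_0$, split a dyadic cube $Q$ whenever $r_Q>r$ and $3Q\not\subset U$. Extend the final partition periodically.

A final cube larger than a cell satisfies $3Q\subset U$. For every final cube, $7Q$ contains the triple of its parent, so $7Q\not\subset U$. Therefore $\sigma(7Q)\le C\lambda|Q|$. (If $7r_Q>1$, use $\sigma(Q_0)\le\lambda$.) This proves (a), and the second-order Poincaré inequality gives the first part of (b).

Touching final cubes have sides in ratio at most 2. Otherwise the triple of the smaller cube's parent would lie in the triple of the larger cube, and the larger cube would have been split. Hence there is a periodic partition of unity $(\chi_Q)$ with $\operatorname{supp}\chi_Q\subset\frac98Q$ and $|D^j\chi_Q|\le Cr_Q^{-j}$. Set
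$$\tilde\phi=\sum_Q\chi_Q\,(\phi*\psi_{r_Q}).$$
Then (c) holds. On $Q$ we have $\tilde\phi-\ell_Q=\sum_{Q'}\chi_{Q'}\big((\phi-\ell_Q)*\psi_{r_{Q'}}\big)$, summed over the cubes touching $Q$. Differentiating proves the rest of (b). □

### 2.4 The low frequencies of the sample

Let $m$ be an intensity on $Q_0$ of mass $N$. Fix $0<\eta<1/2$ and take
$$k=\lfloor\tfrac\eta4\log_2N\rfloor,\qquad r=2^{-k}.$$
Let $G$ be the periodic mean-zero solution of $\Delta G=\delta_0-1$. Then $G_r=G*\psi_r$ satisfies $|G_r(x)|\le C(r+\operatorname{dist}(x,\mathbb Z^4))^{-2}$. Define
$$F(x)=\frac{\xi(G_r(x-\cdot))}{\alpha(N)},\qquad\Sigma(x)=\mathbb EF(x)^2.$$

**Lemma 2.4.** *As $N\to\infty$, the following hold uniformly in $m$.*

(a) *$\int\Sigma=\dfrac{\eta}{32\pi^2}+o(1)$, and $\mathbb EF(x)^4\le3\Sigma(x)^2+o(1)\Sigma(x)$ uniformly in $x$.*

(b) *$\mathbb E\sum_Q|Q|(\operatorname{osc}_{3Q}F)^2\to0$, where the sum is over the cells in $Q_0$.*

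(c) *For fixed $C_0$, we have $\mathbb E\sup_w\big|\xi(w)/\alpha(N)-\int F\Delta w\big|\to0$, where $w$ ranges over smooth periodic functions with $|w|,|D^2w|,r|D^3w|\le C_0$.*

*Proof.* The unit sphere of $\mathbb R^4$ has area $2\pi^2$, so Parseval's identity gives
$$\|G_r\|_2^2=\sum_{l\ne0}\frac{|\hat\psi(rl)|^2}{(2\pi|l|)^4}=\frac{\log(1/r)}{8\pi^2}+O(1).$$
Also $\|G_r\|_\infty^2/\alpha(N)^2\le CN^{\eta-1}$. Now (a) follows from (2.1).

Likewise, $\|D^jG_r\|_2^2\le Cr^{-2j}$ for $j=1,2,3$. By the Poincaré and Sobolev inequalities, the expression in (b) is at most $C\sum_{j=1}^3r^{2j}\,\mathbb E\|D^jF\|_2^2\le C/\log N$.

For (c), use the identity
$$\xi(w)-\alpha(N)\int F\Delta w=\xi(1)\int w+\xi(w-w*\psi_r).$$
The derivatives of $w-w*\psi_r$ of order $j\le3$ are $O(r^{2-j})$. Apply Lemma 2.1(b) on each rescaled cell. The expected supremum of the absolute value of the right side is at most $C\sqrt N+C\sum_Qr^2\sqrt{m(Q)}\le C\sqrt N$. □

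Several of our tools come from earlier work. Bronshtein [5] smooths convex objects without losing control of their distances, and X. Wang [19] does this with Moreau envelopes. In Lemma 3.1 we add a transport potential to that construction, which makes it work for every sample.

The rate $\sqrt{\log n/n}$ is familiar from planar matching [1], and the smoothed Poisson equation and the Fourier bound come from that subject [2, 4]. Exact constants for non-quadratic planar matching were recently obtained through truncation and stochastic control over scales [3]; see also [12]. We also work across scales. In our problem, affine invariance leaves only one unknown number, which we determine by comparing sample sizes $N$ and $N^{1-\eta}$.

## 3 Upper bound

### 3.1 A bound for arbitrary samples

For a list $\mathbf x=(x_1,\dots,x_n)$, let $\Gamma(\mathbf x,\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\sum_ig_if(x_i)$, where the $g_i$ are independent standard Gaussians. Let $\mathcal C$ be the compact class of convex 1-Lipschitz functions on $\mathbb R^4$ with $|f(0)|\le1$.

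**Lemma 3.1.** *Let $x_1,\dots,x_n\in\mathbb B_1$.*

(a) *$\Gamma(\mathbf x,\mathcal C)\le C\alpha(n)$.*

(b) *For each compact null set $E\subset\mathbb B_1$ and $\epsilon>0$, there is an open $V\supset E$ such that $\Gamma(\mathbf x,\mathcal C)\le\epsilon\alpha(n)+C_{E,\epsilon}$ whenever all $x_i$ lie in $V$.*

*Proof.* By Brenier's theorem [18], the gradient of some convex function on $Q_0$ sends Lebesgue measure to $\frac1n\sum\delta_{x_i}$. Its Legendre transform $u$ is 2-Lipschitz, and we normalize $u(0)=0$. There are disjoint sets $L_i\subset Q_0\cap\partial u(x_i)$ of volume $1/n$.

For $f\in\mathcal C$, let $f^\sharp$ be the Legendre transform of $f+u+q$. These functions are convex, have 1-Lipschitz gradients, and are uniformly bounded on bounded sets. Choose $p_i\in\partial f(x_i)$, with equal choices at equal points, and put
$$L_i(f)=x_i+p_i+L_i\subset\mathbb B_4\cap\partial(f+u+q)(x_i).$$
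Since $\nabla f^\sharp=x_i$ on $L_i(f)$, these sets are disjoint. For $y\in L_i(f)$, the supremum defining $f^\sharp(y)$ is attained at $x_i$. Hence, for any $f_1\in\mathcal C$,
$$f(x_i)-f_1(x_i)\le f_1^\sharp(y)-f^\sharp(y).$$
Square the positive parts, integrate over $L_i(f)$, and sum over $i$. Adding the inequality with $f$ and $f_1$ exchanged gives
$$\sum_i(f-f_1)^2(x_i)\le n\int_{\bigcup_i(L_i(f)\cup L_i(f_1))}(f^\sharp-f_1^\sharp)^2.$$

Let $\mathcal G\subset\mathcal C$ and $s=n^{-1/4}$. Let $\mathbf y$ list the vertices of those cubes of the lattice $s\mathbb Z^4$ that meet some $L_i(f)$ with $f\in\mathcal G$. There are at most $Cn$ such vertices, all in $\mathbb B_6$. Multilinear interpolation of $f^\sharp-f_1^\sharp$ has error $O(s^2)$, so for $f,f_1\in\mathcal G$,
$$\sum_i(f-f_1)^2(x_i)\le C_1\sum_{y\in\mathbf y}(f^\sharp-f_1^\sharp)^2(y)+C_1.$$
Take a maximal subset of $\mathcal G$ on which the left side is at least $2C_1$ for distinct elements. On this subset the last term can be absorbed. The Sudakov–Fernique inequality [17] says that larger increment variances give a centered Gaussian process a larger expected supremum. Passing from the subset back to $\mathcal G$ costs $C\sqrt n$, so
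$$\Gamma(\mathbf x,\mathcal G)\le C\,\Gamma(\mathbf y,\mathcal G^\sharp)+C\sqrt n.\tag{3.1}$$

To prove (a), take a smooth cutoff $\chi$ equal to 1 on $\mathbb B_6$. Replacing $f^\sharp$ by $(\chi f^\sharp)*\psi_s$ costs $Cns^2=C\sqrt n$. The functions $\chi f^\sharp$ are bounded in $H^2(\mathbb R^4)$, and
$$\mathbb E\Big\|\sum_{y\in\mathbf y}g_y\psi_s(\cdot-y)\Big\|_{H^{-2}}^2\le Cn\|\psi_s\|_{H^{-2}}^2\le C\alpha(n)^2.$$
This proves (a). By scaling and Lipschitz extension, (a) also applies to convex functions uniformly bounded near a convex body containing the points. In particular, it applies to $\mathcal C^\sharp$ on $\mathbb B_7$ and, after adding $q$, to $\mathcal D$.

Suppose (b) fails. Then there are lists with $n\to\infty$, $\max_i\operatorname{dist}(x_i,E)\to0$ and $\Gamma(\mathbf x,\mathcal C)>\epsilon\alpha(n)$. Pass to a subsequence on which $u\to u_\infty$. Fix $f_0\in\mathcal C$, and let $v$ be the Legendre transform of $f_0+u_\infty+q$.

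The compact set $W_0=\mathbb B_6\cap(\nabla v)^{-1}(E)$ has $\mathrm{MA}_v(W_0)=0$. Given $\delta\in(0,1)$, it therefore has a neighborhood $W\subset\mathbb B_7$, a finite union of cubes, with $\mathcal A(1_Wdy,v)<\delta$. Apply Lemma 2.2 to $v$, $1_Wdy$ and $\delta$.

For $f$ in a small neighborhood $\mathcal G$ of $f_0$ and large $n$, we have $f^\sharp\in\mathcal N$, and $\nabla f^\sharp$ is uniformly close to $\nabla v$ on $\mathbb B_6$. Thus $\nabla v$ sends all points of $\mathbf y$ close to $E$, which forces $\mathbf y\subset W$. Apply (a) to the lattice points in each $P_i\cap W$, and to the remaining ones:
$$\Gamma(\mathbf y,\mathcal G^\sharp)\le C\sum_id_i\,\alpha\big(n|P_i\cap W|+o(n)\big)+C\alpha\big(\delta n+o(n)\big)\le\big(C\sqrt\delta+o(1)\big)\alpha(n).$$
Finitely many such neighborhoods cover $\mathcal C$, and each Gaussian supremum has variance $O(n)$. By (3.1), $\Gamma(\mathbf x,\mathcal C)\le(C\sqrt\delta+o(1))\alpha(n)$. This is a contradiction for small $\delta$. □

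**Corollary 3.2.** *Let $\mathcal G$ be a uniformly bounded family of convex functions on an open convex neighborhood of a convex body $\Omega$. Then $S(m,\mathcal G)\le C\alpha(|m|)$ for all intensities on $\Omega$. For a compact null set $E\subset\Omega$ and $\epsilon>0$, there is an open $V\supset E$ such that $S(m,\mathcal G)\le\epsilon\alpha(|m|)+C'$ for all intensities on $V\cap\Omega$. The constants do not depend on $m$.*

*Proof.* By Jensen's inequality, we may replace $\Pi-m$ by $\Pi-\Pi'$, where $\Pi'$ is an independent copy. The latter is a Poisson process of intensity $2m$ with independent fair signs. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Now use Lemma 3.1, after rescaling, and the concavity of $\alpha$. □

### 3.2 Localization

Define
$$c^*=\limsup_{N\to\infty}\ \sup_{m\text{ on }Q_0,\ |m|=N}\frac{S(m,\mathcal D)}{\alpha(N)}.$$
This number is finite by Corollary 3.2.

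**Lemma 3.3.** *Let $\mathcal G,\Omega$ be as in Corollary 3.2. Let $m_j$ be intensities on $\Omega$ with masses $N_j\to\infty$, and suppose that the input marginals of $m_j/N_j$ converge weakly to $\nu$. For $f_0\in\mathcal G$ and $\epsilon>0$, there is a neighborhood $\mathcal N$ of $f_0$ in $\mathcal G$ such that*
$$\limsup_j\frac{S(m_j,\mathcal N)}{\alpha(N_j)}\le c^*\mathcal A(\nu,f_0)+\epsilon.$$

*Proof.* Choose a compact null set $E$ carrying all but $\delta$ of the singular part of $\nu$. Take $V$ from Corollary 3.2 and $P_i,\mathcal N$ from Lemma 2.2, both with parameter $\delta$.

Split $m_j$ among the sets $\operatorname{int}P_i$, the rest of $V$, and the closed remainder. The remainder has $\nu$-mass at most $2\delta$. By subadditivity and the portmanteau theorem, the limit superior is at most
$$c^*\sum_id_i\,\nu(P_i)^{1/2}+\delta+C\sqrt\delta.$$
Take $\delta$ small. □

For a convex $f$ on $\operatorname{int}3Q_0$, put
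$$a(f)=\tfrac14\Delta f(Q_0),\qquad b(f)=\mathrm{MA}_f(Q_0)^{1/4},\qquad\Psi(a,b)=\min\Big\{b,\frac{a+2b}3\Big\}.$$

**Lemma 3.4.** *Fix $C_0$. For an intensity $m$ on $Q_0$, let*
$$\Lambda(m)=\sup_{f,w}\Big(\xi(f-w)-c^*\,\Psi(a(f),b(f))\,\alpha(|m|)\Big)_+,$$
*where $f$ is convex with $|f|\le C_0$ on $\operatorname{int}3Q_0$, and $\|w\|_{C^3(Q_0)}\le C_0$. Then $\mathbb E\Lambda(m)=o(\alpha(|m|))$ uniformly as $|m|\to\infty$.*

*Proof.* By Lemma 2.1(b), we may omit $w$. We may also replace $Q_0$ by its interior in $a(f)$ and $b(f)$. This increases $\Lambda$ and makes $\Psi$ lower semicontinuous in $f$.

On $Q_0$, the function $H=(\det\nabla^2f)^{1/4}$ satisfies $\|H\|_1\le a$ and $\|H\|_4\le b$. For any probability measure $\nu$ on $\overline{Q_0}$, Hölder's inequality gives
$$\mathcal A(\nu,f)\le\|H\|_2\le\min\{b,a^{1/3}b^{2/3}\}\le\Psi(a,b).$$
Given intensities with masses tending to infinity, pass to a subsequence to which Lemma 3.3 applies. Cover the compact class of functions $f$ by finitely many neighborhoods from that lemma. Choose them so small that $\Psi$ drops by at most $\epsilon$ from its value at the center. By (2.2), $\limsup\mathbb E\Lambda/\alpha\le(1+c^*)\epsilon$, and $\epsilon$ is arbitrary. □

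### 3.3 The constant

**Theorem 3.5.** $c^*\le\kappa$.

*Proof.* Assume $c^*>0$. We choose small parameters $\theta,\delta,\eta$ in this order, and then let $N\to\infty$. Constants without subscripts do not depend on them.

Let $m$ be an intensity of mass $N$ on $Q_0$, and let $\nu$ be the periodic extension of the input marginal of $m/N$. Take $r$ and $F$ from Section 2.4. The symbol $\zeta$ denotes nonnegative random variables that do not depend on the test function and satisfy $\mathbb E\zeta\to0$ uniformly in $m$.

*Step 1: the high frequencies.* Extend $\phi\in\mathcal D$ periodically and put $f=q+\phi$. Let $\sigma=\nu+\Delta f$, $\lambda=486$ and $U=U(\sigma,\lambda)$. By (2.3),
$$\sigma(U)\ge6|U|.\tag{3.2}$$
Since $\sigma(Q_0)=5$, we have $U\ne\mathbb R^4$. Also $|D^2\phi|\le\Delta f+2\,dx$, so Lemma 2.3 applies. Define step functions by their values on $Q\in\mathcal W$:
$$p=\Big(\frac{\nu(Q)}{|Q|}\Big)^{1/2},\qquad a=\frac{\Delta f(Q)}{4|Q|},\qquad b=\Big(\frac{\mathrm{MA}_f(Q)}{|Q|}\Big)^{1/4}.$$
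Because $f=q$ near $\partial Q_0$,
$$\int p^2=\int a=\int b^4=1.\tag{3.3}$$

For $Q=x_Q+r_QQ_0$, put
$$f_Q(x)=q(x)+r_Q^{-2}(\phi-\ell_Q)(x_Q+r_Qx),$$
and define $w_Q$ in the same way from $\tilde\phi$. By Lemma 2.3(b) and convexity, this pair is admissible in Lemma 3.4 with an absolute $C_0$. The numbers $a(f_Q),b(f_Q)$ are the values of $a,b$ on $Q$. Together with Lemma 2.3(a), this shows that $p,a,b\le C$. Let $\Lambda_Q$ be the variable of Lemma 3.4 for the rescaled sample in $Q$. Then
$$\xi(\phi-\tilde\phi)\le\sum_{Q\in\mathcal W}r_Q^2\big(c^*\,\Psi(a,b)|_Q\,\alpha(m(Q))+\Lambda_Q\big).$$

Although $\mathcal W$ depends on $\phi$, its cubes belong to the deterministic family $\mathcal Q$ of dyadic cubes with $r_Q\ge r$ and $\nu(Q)\le C|Q|$. These satisfy $N|Q|\ge N^{1-\eta}$. Lemmas 3.4 and 2.1 give, uniformly on $\mathcal Q$,
$$r_Q^{-2}\,\mathbb E\Lambda_Q=o(\alpha(N)),\qquad r_Q^{-2}\|\Lambda_Q-\mathbb E\Lambda_Q\|_{L^4}\le C\sqrt N.$$
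Each point lies in at most $k+1$ of these cubes. Therefore
$$\mathbb E\sup_\phi\sum_{Q\in\mathcal W}r_Q^2\Lambda_Q\le\int\mathbb E\max_{x\in Q\in\mathcal Q}r_Q^{-2}\Lambda_Q\,dx\le o(\alpha(N))+C(k+1)^{1/4}\sqrt N=o(\alpha(N)).$$
The cubes outside $U$ are cells with $m(Q)\le CN^{1-\eta}$, and all cubes have $m(Q)\le N$. Writing $c_\eta=c^*\sqrt{1-\eta}$, we obtain
$$\frac{\xi(\phi-\tilde\phi)}{\alpha(N)}\le c_\eta\int p\,\Psi(a,b)+C\eta|U|+\zeta.\tag{3.4}$$

*Step 2: the low frequencies.* Let $U^+$ be the union of the triples of the cells in $U$, so that $|U^+|\le81|U|$. Let $\tau$ be the restriction of the measure $\Delta\phi$ to $U^c$. On each cell $Q\subset U^c$ we have $\tau(Q)=4(a-1)|Q|$ and $|\tau|(Q)\le C|Q|$.

The functions $\Delta\tilde\phi$ and $\tau*\psi_r$ are bounded by $C$ and agree outside $U^+$. Moreover,
$$\Big|\int F\,(\tau*\psi_r)-4\int_{U^c}F(a-1)\Big|\le C\sum_{\text{cells }Q}|Q|\operatorname{osc}_{3Q}F.$$
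Put $\Phi=4F/c_\eta$. Parts (b) and (c) of Lemma 2.4 give
$$\frac{\xi(\tilde\phi)}{\alpha(N)}\le c_\eta\int\Phi\,(a-1)+C\int_{U^+}|\Phi|+\zeta.\tag{3.5}$$

*Step 3: balancing the two terms.* To gain in (3.5), the function $a$ must differ from 1, and this causes a loss in (3.4). Define
$$J=1-p\,\Psi(a,b)+\tfrac12(p^2-1)+\theta(a-1)+\tfrac{1-\theta}4(b^4-1).$$
By (3.3), $\int p\Psi=1-\int J$. With $s=p-1$, $t=b-1$ and $z=a-b$, we have $\Psi=b-z_-/3$, and hence
$$J=\tfrac12s^2-st+(1-\theta)t^2\big(\tfrac32+t+\tfrac14t^2\big)+\theta|z|+\big(\tfrac p3-2\theta\big)z_-.$$
For $\theta\le1/12$, the last term can be negative only when $s<-1/2$, so it is at least $-C\theta s^2$. Also $\frac32+t+\frac14t^2\ge\frac34$ for $t\ge-1$. Thus, for small $\theta$,
$$J\ge c(s^2+t^2)+\theta|z|.\tag{3.6}$$
Since $\frac12s^2-st+\frac32t^2=\frac32(t-s/3)^2+\frac13s^2$, we also have
$$J\ge(1-C\theta)\tfrac32(t-s/3)^2+\theta|z|\qquad\text{if }|t|\le\theta.\tag{3.7}$$
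For small $\delta=\delta(\theta)$, it follows that
$$\Phi\,(a-1-s/3)\le(1-\theta)J+\big(\tfrac16+C\theta\big)\Phi^2+C|\Phi|1_{\{|\Phi|>\delta\}}.\tag{3.8}$$
Indeed, this is immediate if $|\Phi|>\delta$. If $|\Phi|\le\delta$ and $|t|>\theta$, the left side is at most $C\delta$, and (3.6) applies. In the remaining case, write the left side as $\Phi z+\Phi(t-s/3)$ and complete the square using (3.7).

The set $U$ is a union of cubes of $\mathcal W$, so (3.2) says that $|U|\le\int_U(p^2+4a-5)$. By Cauchy–Schwarz and (3.6),
$$|U|\le\int(p^2+4a-5)^2\le C\theta^{-1}\int J.\tag{3.9}$$

We now remove the dependence on $\phi$. Let $s_0$ equal $\min\{\nu(Q)/|Q|,\lambda\}^{1/2}-1$ on each cell $Q$. This function is deterministic and bounded, and equals $s$ outside $U$. The deterministic set $U_0=U(\nu,\lambda)\subset U$ satisfies $\nu(U_0)\le\int_Up^2\le C|U|$. Finally,
$$\int_{U^+}|\Phi|\le81\delta|U|+\int|\Phi|1_{\{|\Phi|>\delta\}}.$$
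Add (3.4) and (3.5), and apply (3.8). By (3.9), the remaining term $-c_\eta\theta\int J$ absorbs $C(\eta+\delta)|U|$ when $\eta$ and $\delta$ are small compared with $\theta^2$. We obtain
$$\sup_{\phi\in\mathcal D}\frac{\xi(\phi)}{\alpha(N)}\le c_\eta\Big[1+\big(\tfrac16+C\theta\big)\int\Phi^2+\tfrac13\int\Phi s_0\Big]+C\int|\Phi|1_{\{|\Phi|>\delta\}}-c\theta^2\nu(U_0)+\zeta.\tag{3.10}$$

*Step 4: expectations.* Let $M(x)$ be the largest value of $\nu(R)/|R|$ over blocks containing $x$. Summing the bound for $G_r^2$ over dyadic annuli gives, for large $N$,
$$\Sigma(x)\le C\frac{k+1}{\log N}M(x)\le C\eta M(x).$$
Put $H(t)=\min\{\sqrt t,t^2\}$. By Cauchy–Schwarz and the fourth-moment bound in Lemma 2.4(a),
$$\mathbb E|\Phi|1_{\{|\Phi|>\delta\}}\le C_\delta H(\eta M)+o(1)\Sigma.$$
For $t\ge\lambda$, (2.3) gives $|\{M>t\}|\le81\nu(U_0)/t$. Since $\int_0^\infty H'(t)\,dt/t=3$,
$$\int H(\eta M)\le\lambda^2\eta^2+243\,\eta\,\nu(U_0).$$
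For small $\eta$, the negative term of (3.10) absorbs the resulting multiple of $\nu(U_0)$. Also $\mathbb E\int\Phi s_0=0$. Take expectations in (3.10), then the supremum over $m$ and the limit superior in $N$:
$$c^*\le c_\eta+\Big(\frac16+C\theta\Big)\frac{16}{c_\eta}\cdot\frac\eta{32\pi^2}+C_\theta\eta^2.$$
Subtract $c_\eta$, divide by $\eta$, and let $\eta\to0$ and then $\theta\to0$. This gives $c^*/2\le1/(12\pi^2c^*)$, that is, $c^*\le\kappa$. □

## 4 Lower bound

Fix any law $\omega$ on $\{-1,1\}$. In this section the intensity is $N\,dx\otimes\omega$ on the cube under consideration, and we omit it from $S$. Put
$$c_*=\liminf_{N\to\infty}\frac{S(\mathcal D)}{\alpha(N)}\in[0,\kappa].$$
For a cube $Q$ and a positive definite matrix $A$, let
$$\mathcal D(Q,A)=\{\phi\in C_c(\operatorname{int}Q):D^2\phi\succeq-A\}.$$
Its members satisfy $|\phi|\le C|A|r_Q^2$ and $|\nabla\phi|\le C|A|r_Q$.

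**Lemma 4.1.** *For fixed $A$, as $N|Q|\to\infty$,*
$$S(\mathcal D(Q,A))\ge\big(c_*(\det A)^{1/4}-o(1)\big)\,r_Q^2\,\alpha(N|Q|).$$

*Proof.* By scaling, assume $Q=Q_0$. Fill all but an arbitrarily small part of $Q_0$ with finitely many disjoint translates of $P=\tau A^{-1/2}Q_0$. On each translate use the functions $\tau^2\phi\circ T$, where $\phi\in\mathcal D$ and $T$ is the corresponding affine map onto $Q_0$. These can be chosen separately, and their sum lies in $\mathcal D(Q_0,A)$. After division by $\alpha(N)$, each translate contributes at least $c_*\tau^2|P|^{1/2}=c_*|P|(\det A)^{1/4}$ in the limit. □

**Theorem 4.2.** *For every $\omega$, we have $c_*=\kappa$.*

*Proof.* Fix $\beta>0$, a small $\theta$, and then a small $\eta<\theta$. Take $r$ and $F$ from Section 2.4. Constants in $O(\cdot)$ may depend on $\beta$ and $\theta$.

*Step 1: fitting the low frequencies.* The variance $\Sigma$ is now constant, so $\mathbb E\int F^4\le C\eta^2+o(1)$. Let $\phi$ be the periodic mean-zero solution of $\Delta\phi=\beta F$. Apply Lemma 2.3 with $\sigma=|D^2\phi|\,dx$ and $\lambda=\theta$, setting $\tilde\phi=0$ if $U=\mathbb R^4$.

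The Calderón–Zygmund inequality $\|D^2\phi\|_4\le C\|\Delta\phi\|_4$ [16], together with (2.3) and Hölder's inequality, gives
$$\mathbb E|U|\le C\theta^{-4}\,\mathbb E\|D^2\phi\|_4^4=O(\eta^2)+o(1).$$
We have $|D^2\tilde\phi|\le C\theta$ everywhere, and $\Delta\tilde\phi=\beta F*\psi_r$ outside $U$. Using Cauchy–Schwarz on $U$ and Lemma 2.4(b) outside it, we get
$$\mathbb E\|\Delta\tilde\phi-\beta F\|_2^2=O(\eta^2)+o(1).$$

To obtain compact support, choose $\chi\in C_c^\infty(\operatorname{int}Q_0)$ with $0\le\chi\le1$ and $\int(1-\chi)^2\le\eta$. Set
$$w=\chi\,(\tilde\phi-\tilde\phi*\psi_s).$$
The second factor has $C^1$ norm at most $Cs$. Fix $s$, independently of $N$, so that the terms of $D^2w$ involving derivatives of $\chi$ are at most $\eta$. For large $N$ we then have $|D^2w|\le C\theta$ and $|D^3w|\le C/r$.

Since $\mathbb E\|F*\psi_s\|_2^2\to0$ and $\mathbb E\|(1-\chi)F\|_2^2\le C\eta^2+o(1)$, we still have $\mathbb E\|\Delta w-\beta F\|_2^2=O(\eta^2)+o(1)$. Lemma 2.4 now yields
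$$\frac{\mathbb E\xi(w)}{\alpha(N)}=\frac{\beta\eta}{32\pi^2}+O(\eta^{3/2})+o(1),\qquad \mathbb E\|\Delta w\|_2^2=\frac{\beta^2\eta}{32\pi^2}+O(\eta^{3/2})+o(1).\tag{4.1}$$

*Step 2: fitting the high frequencies.* Divide $Q_0$ into cubes $Q$ of side $\gamma r$, where $1/\gamma$ is a large fixed integer. There is a finite set $\mathcal M$ of positive definite matrices, independent of $N$, from which we can choose $A_Q$ with
$$A_Q\preceq I+D^2w\preceq A_Q+C\gamma I\quad\text{on }Q.$$
For any $\phi_Q\in\mathcal D(Q,A_Q)$, the function $w+\sum_Q\phi_Q$ lies in $\mathcal D$.

The matrices $A_Q$ depend on the sample. However, Lemma 2.1(a) shows that $Z_Q(A)=\sup_{\mathcal D(Q,A)}\xi$ satisfies
$$\sum_Q\sum_{A\in\mathcal M}\mathbb E|Z_Q(A)-\mathbb EZ_Q(A)|\le C_\gamma\sqrt N.$$
We may therefore replace all the $Z_Q(A)$ by their means. Lemma 4.1 gives
$$\frac{S(\mathcal D)}{\alpha(N)}\ge\frac{\mathbb E\xi(w)}{\alpha(N)}+c_*\sqrt{1-\eta}\ \mathbb E\int\det(I+D^2w)^{1/4}-C\gamma-o(1).\tag{4.2}$$

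For small symmetric $H$,
$$\det(I+H)^{1/4}=1+\tfrac14\operatorname{tr}H+\tfrac1{32}(\operatorname{tr}H)^2-\tfrac18|H|^2+O(|H|^3).$$
Since $\int\Delta w=0$ and $\int|D^2w|^2=\int(\Delta w)^2$,
$$\int\det(I+D^2w)^{1/4}\ge1-\big(\tfrac3{32}+C\theta\big)\|\Delta w\|_2^2.$$
Insert this and (4.1) into (4.2), and let $N\to\infty$ and $\gamma\to0$. Subtract $c_*\sqrt{1-\eta}$, divide by $\eta$, and let $\eta\to0$ and then $\theta\to0$. We find
$$\frac{c_*}2\ge\frac1{32\pi^2}\Big(\beta-\frac3{32}c_*\beta^2\Big)\qquad\text{for every }\beta>0.$$
This forces $c_*>0$. Taking $\beta=16/(3c_*)$ gives $c_*^2\ge1/(6\pi^2)$. □

## 5 The hypothesis class and its excess loss class

We now pass from the local model to $\mathcal H$.

**Theorem 5.1.** *For every distribution $\mu$ on $\Omega\times\{-1,1\}$, with input marginal $\nu$,*
$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\,e_n(\mu)=\frac1{\pi\sqrt6}\,\sup_{h\in\mathcal H}\mathcal A(\nu,h).\tag{5.1}$$
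*The same limit holds for each of the two one-sided suprema. The universal estimation error satisfies*
$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\,e_n^*=\frac1{\pi\sqrt6}\,\sup_{h\in\mathcal H}\Big(\int_\Omega\sqrt{\det\nabla^2h}\Big)^{1/2}.\tag{5.2}$$
*If $B\ge\operatorname{diam}(\Omega)\max_{p\in K}|p|$, these limits are given by (1.1). In that case, if $e_n(\mu^{(n)})/e_n^*\to1$, the input marginals of $\mu^{(n)}$ converge weakly to the uniform distribution on $\Omega$.*

*Proof.* Replacing the sample size $n$ by a Poisson variable of mean $n$ changes each expected unnormalized supremum by at most $B\sqrt n$. Let $\bar\mu$ be $\mu$ with its labels reversed. By (2.2), uniformly in $\mu$,
$$n\,e_n(\mu)=\max\{S(n\mu,\mathcal H),S(n\bar\mu,\mathcal H)\}+O(\sqrt n).$$
It therefore suffices to study $S$.

Suppose that the input marginals of $\mu^{(n)}$ converge weakly to $\nu$ along a subsequence. Since $\mathcal H$ is compact, Lemma 3.3, Theorem 3.5 and (2.2) give, along that subsequence,
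$$\limsup\frac{S(n\mu^{(n)},\mathcal H)}{\alpha(n)}\le\kappa\sup_{h\in\mathcal H}\mathcal A(\nu,h).\tag{5.3}$$

For the lower bound, fix $\mu$ and $h\in\mathcal H$. If $s_j\to0$ fast enough, the smooth functions $h_j=(1-1/j)\,h*\psi_{s_j}+s_jq$ satisfy
$$D^2h_j\succ0,\qquad |h_j|<B,\qquad\nabla h_j\in\operatorname{int}K\qquad\text{on }\Omega.$$
Their Hessians converge to $\nabla^2h$ almost everywhere. By Fatou's lemma, it suffices to treat a smooth convex $h$ with these three properties.

Keep the cubes $Q$ of a grid of side $\tau$ that lie in $\operatorname{int}\Omega$. Choose $A_Q\succ0$ with $A_Q\preceq D^2h\preceq A_Q+O(\tau)I$ on $Q$. For small $\tau$, every function $h+\sum_Q\phi_Q$ with $\phi_Q\in\mathcal D(Q,A_Q)$ is convex and obeys both constraints on $\Omega$. The supremum of its supporting affine functions at points of $\Omega$ extends it to a member of $\mathcal H$.

Let $\mu_\tau$ be obtained by averaging the absolutely continuous part of $\mu$ on each kept cube, separately for the two labels. Write $\rho_Q$ for its input density on $Q$. Lemma 4.1 and Theorem 4.2 give
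$$\liminf_n\frac{S(n\mu_\tau,\mathcal H)}{\alpha(n)}\ge\kappa\sum_Q|Q|\sqrt{\rho_Q}\,(\det A_Q)^{1/4}.$$
By monotonicity, subadditivity and Corollary 3.2,
$$S(n\mu_\tau,\mathcal H)\le S(n\mu,\mathcal H)+C\alpha\big(n\,|(\mu_\tau-\mu)_+|\big).$$
As $\tau\to0$, the measure $\mu_\tau$ converges in total variation to the absolutely continuous part of $\mu$. Hence $\liminf S(n\mu,\mathcal H)/\alpha(n)\ge\kappa\mathcal A(\nu,h)$, which proves (5.1).

By Cauchy–Schwarz, the supremum of $\mathcal A(\nu,h)$ over probability measures on $\Omega$ is $(\int_\Omega\sqrt{\det\nabla^2h})^{1/2}$. Thus (5.1) gives the lower bound in (5.2). The upper bound follows from (5.3), applied to weakly convergent subsequences of almost worst distributions.

Finally, let $B\ge\operatorname{diam}(\Omega)\max_K|p|$. Since $\int\det\nabla^2h\le|K|$, Hölder's inequality gives
$$\mathcal A(\nu,h)\le|K|^{1/4}\Big(\int\rho^{2/3}\Big)^{3/4}.$$
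If $\int\rho>0$, the Brenier–McCann theorem [18] provides a convex $h$, with subgradients in $K$, whose gradient sends the density $\rho^{2/3}/\int\rho^{2/3}$ to the uniform distribution on $K$. It satisfies
$$\det\nabla^2h=\frac{|K|\rho^{2/3}}{\int\rho^{2/3}}\qquad\text{almost everywhere on }\{\rho>0\}.$$
After normalizing $h$ to vanish at a point of $\Omega$, we have $h\in\mathcal H$, and $h$ attains equality.

Moreover, $\int\rho^{2/3}\le|\Omega|^{1/3}$, with equality only when $\nu$ is uniform. This proves (1.1). The last assertion follows from (5.3). □

For the loss $L(h(x),y)=|h(x)-By|=B-yh(x)$, the excess loss class consists of the functions $-y(h(x)-h^*(x))$, where $h^*$ minimizes the risk. When $B=1$, this is also the hinge loss. Subtracting the fixed function $h^*$ changes $e_n(\mu)$ by at most $B/\sqrt n$. So Theorem 5.1 gives the exact universal estimation error of this excess loss class too. For the excess risk of the empirical minimizer itself, it gives only an upper bound.

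## 6 Application

Throughout this section, $B$ is large enough for (1.1) to hold.

### 6.1 Convex Lipschitz functions

For the class in [7] on the unit cube, $K=\mathbb B_L$ has volume $\pi^2L^4/2$, so
$$e_n^*\sim\frac L{(72\pi^2)^{1/4}}\sqrt{\frac{\log n}n}.$$

Now let $\Omega$ be the unit ball of any norm on $\mathbb R^4$, and consider convex functions that are 1-Lipschitz for this norm. Then $K$ is the polar body $\Omega^\circ$, and the constant is determined by the Mahler volume $|\Omega||\Omega^\circ|$. The Blaschke–Santaló inequality [15] bounds this volume by $\pi^4/4$, with equality exactly for ellipsoids. Consequently,
$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\,e_n^*\le\frac1{\sqrt{12}},$$
with equality exactly for Euclidean norms.

### 6.2 Rademacher averages

The limit (5.1) does not depend on the labels. Whenever the input distribution is not singular, the estimation error of $\mathcal H$ and its expected Rademacher average therefore have ratio tending to 1. The usual symmetrization bound loses exactly a factor 2 asymptotically. For a singular distribution, both quantities are $o(\sqrt{\log n/n})$.

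### 6.3 Barycentric transport

For compactly supported probability measures, let
$$\overline T_1(\nu',\nu)=\inf\mathbb E\big|X'-\mathbb E[X\mid X']\big|,$$
where the infimum is over couplings of $X'\sim\nu'$ and $X\sim\nu$. This cost measures the failure of convex order. By [10], it equals the supremum of $\int h\,d(\nu'-\nu)$ over convex 1-Lipschitz $h$.

The one-sided form of Theorem 5.1 gives, for every compactly supported $\nu$ on $\mathbb R^4$,
$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\ \mathbb E\,\overline T_1(\nu_n,\nu)=\frac1{(72\pi^2)^{1/4}}\Big(\int\rho^{2/3}\Big)^{3/4}.$$
The same holds with the two arguments exchanged. This is an analogue of the Ajtai–Komlós–Tusnády theorem for the convex order, with its constant in closed form.
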